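# A sharp anchoring condition for relaxed inertial Bregman extragradient algorithms with entropy-type kernels on polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jolaoso, Sunthrayuth, Cholamjiak and Cho proved the strong convergence of two Halpern-type relaxed inertial algorithms for pseudomonotone variational inequalities, assuming that the Bregman kernel is finite and smooth on the whole space. We study kernels such as entropies, for which every solution may lie on the boundary of the domain.

Consider a solvable problem with a Lipschitz pseudomonotone mapping on a finite-dimensional polyhedron, and a strongly convex kernel that is locally Hölder continuous on it. We prove that both algorithms, unchanged, converge to the Bregman projection of the anchor onto the solution set if the anchoring parameters satisfy Halpern's conditions and $\sum_{k=n}^{2n}\alpha_k\to0$. For nonincreasing parameters this means $n\alpha_n\to0$, and we prove that it is also necessary. In particular, the usual choice $\alpha_n=1/(n+1)$ can fail.

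We also show that moving one evaluation point by a Frank–Wolfe step gives strong convergence under Halpern's conditions alone. This holds in reflexive Banach spaces, under the original hypotheses on the mapping, for lower semicontinuous strongly convex kernels that satisfy a domain qualification and are finite at some solution. For Lipschitz mappings on bounded sets, a noninertial version of this method has average gap $O(N^{-1/2})$.

**Keywords:** Bregman divergence; Halpern iteration; Boundary solution; Variational inequality problem; Pseudomonotone mapping

**Mathematics Subject Classification:** 47J20, 47J25, 65K15, 90C33.

## 1 Introduction

Variational inequalities go back to the work of Hartman and Stampacchia [9] on elliptic problems, and they are now a common model for constrained optimization and equilibria. Let $C$ be a nonempty closed convex subset of a real reflexive Banach space $E$, and let $A:E\to E^*$. The *variational inequality problem* (VIP) is to

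$$\text{find } p\in C \text{ with } \langle Ap,x-p\rangle\ge0\quad\forall x\in C. \tag{1.1}$$

We write $S=\mathrm{VI}(C,A)$ for its solution set.

Korpelevich's *extragradient method* [12] projects twice onto $C$ in each iteration. The *subgradient extragradient method* of Censor, Gibali and Reich [2] uses a half-space for the second projection, and *Tseng's method* [18] uses an explicit correction instead. To obtain norm convergence to a specified solution, one adds the anchoring step of Halpern [8], whose parameters satisfy

$$\alpha_n\in(0,1),\qquad \alpha_n\to0,\qquad \sum_{n=1}^\infty\alpha_n=\infty. \tag{1.2}$$

In 2022, Jolaoso, Sunthrayuth, Cholamjiak and Cho [11] combined these methods with a Bregman kernel $f$ and the relaxed inertia of Chbani and Riahi [3]. Their Tseng-type algorithm is

$$\begin{cases}u_n=\nabla f^*((1-\theta_n)\nabla f(x_n)+\theta_n\nabla f(x_{n-1})),\\ y_n=\Pi_C^f\nabla f^*(\nabla f(u_n)-\lambda_nAu_n),\\ z_n=\nabla f^*(\nabla f(y_n)-\lambda_n(Ay_n-Au_n)),\\ x_{n+1}=\nabla f^*(\alpha_n\nabla f(x_1)+(1-\alpha_n)\nabla f(z_n)),\end{cases} \tag{1.3}$$

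where $\Pi^f_C$ is the Bregman projection and $\lambda_n$ is an Armijo stepsize. Their Theorems 3.7 and 3.10 state that, under (1.2), this algorithm and its subgradient extragradient version converge strongly to $\Pi_S^f(x_1)$ in a Hilbert space. The mapping is pseudomonotone and uniformly continuous, with a weak closedness property. A related method in reflexive Banach spaces appears in [10].

The kernel in [11] must be finite everywhere and uniformly Fréchet differentiable on bounded sets. This excludes entropies when $C$ reaches the boundary of their domain. Near that boundary, a small step $\|u_n-y_n\|$ does not indicate an approximate solution. Chen, Li and So [4] call this phenomenon spurious stationarity.

The closest boundary result known to us is due to Orabona [15]. He proved convergence of the optimistic multiplicative weights method for smooth convex-concave problems, which are monotone, and that method has no anchor. Pauwels [16] showed that the classical Bregman convergence argument applies on a compact domain only if the domain is a polytope.

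As to rates, best-iterate bounds of order $N^{-1/2}$ without monotonicity are known for kernels with Lipschitz gradient [5] and for proximal steps based on a squared norm [17]. In contrast, the average gap of optimistic multiplicative weights is $\Omega(1/\log N)$ in the worst case, even for $2\times2$ games [1].

This paper makes three contributions.

(1) We extend the convergence theorems of [11], for the same algorithms, to boundary solutions (Theorem 3.7). Here $C$ is a finite-dimensional polyhedron, $A$ is Lipschitz and pseudomonotone, and $f$ is strongly convex and locally Hölder on $C$. We need no separability, uniqueness or strict complementarity. The parameters must satisfy (1.2) and

$$\lim_{n\to\infty}\sum_{k=n}^{2n}\alpha_k=0. \tag{1.4}$$

(2) For *every* nonincreasing sequence that satisfies (1.2) but not (1.4), we construct a problem of this class on which both algorithms fail (Theorem 4.1). Thus, among nonincreasing sequences, $n\alpha_n\to0$ is necessary and sufficient.

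(3) We modify the point at which $A$ is evaluated for the second time. The modified algorithms converge strongly under hypotheses weaker than those of [11], with no polyhedrality, no differentiability of $f$ and no condition (1.4) (Theorem 3.9). For Lipschitz $A$ and bounded $C$, their noninertial versions have average gap $O(N^{-1/2})$ (Theorem 3.10).

All our convergence results assume that $f$ is finite at some solution. Otherwise $\Pi^f_S(x_1)$ is not defined.

## 2 Preliminaries

We write $\|\cdot\|$ for the norms of $E$ and $E^*$, $\rightharpoonup$ for weak convergence, $N_K$ for the normal cone of a convex set $K$, and $t_\pm=\max\{\pm t,0\}$.

Let $f:E\to\mathbb R\cup\{+\infty\}$ be proper, lower semicontinuous and $\sigma$-strongly convex. Then $f^*$ is finite and differentiable, $\nabla f^*$ is $1/\sigma$-Lipschitz, and $x=\nabla f^*(x^*)$ if and only if $x^*\in\partial f(x)$ (see [21, Section 3.5]). **Whenever a dual vector is denoted by a starred letter, the same letter without the star denotes its image under $\nabla f^*$.**

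As in [11], put

$$V(q,v)=f(q)+f^*(v)-\langle v,q\rangle .$$

This function is also called the Fenchel coupling [13]. It is convex in $v$, and $V(q,\nabla f(x))$ is the Bregman divergence $D_f(q,x)$. For $q\in\operatorname{dom}f$ and $v\in E^*$, strong convexity and direct expansion give

$$V(q,x^*)\ge\frac\sigma2\|q-x\|^2, \tag{2.1}$$

$$V(q,x^*)=V(q,v)-V(x,v)+\langle v-x^*,q-x\rangle. \tag{2.2}$$

If $x^*=\alpha v+(1-\alpha)w$, averaging two instances of (2.2) gives

$$V(q,x^*)=\alpha[V(q,v)-V(x,v)]+(1-\alpha)[V(q,w)-V(x,w)]. \tag{2.3}$$

For a closed convex set $K$ that meets $\operatorname{dom}f$, let $\Pi_K(v)$ be the unique minimizer of $V(\cdot,v)$ on $K$. In the notation of (1.3), $\Pi_K=\Pi_K^f\nabla f^*$. This mapping is $1/\sigma$-Lipschitz, because it is the gradient of the conjugate of $f$ plus the indicator of $K$.

If $K$ meets $\operatorname{int}\operatorname{dom}f$ or contains $\operatorname{dom}f$, the subdifferential sum rule gives

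$$y=\Pi_K(v)\iff v-\nu\in\partial f(y)\ \text{ for some }\nu\in N_K(y). \tag{2.4}$$

**Example 2.1.** Each of the following kernels is taken to be $+\infty$ outside the indicated set, with $0\ln0=0$.

(1) The Fermi–Dirac entropy $\sum_i(x_i\ln x_i+(1-x_i)\ln(1-x_i))$ on $[0,1]^m$ has $\sigma=4$.

(2) The entropy $\sum_ix_i\ln x_i$ is strongly convex on a box $[0,R]^m$. On the unit simplex it has $\sigma=1$ for the $\ell_1$-norm.

(3) The kernel $-\sum_i\sqrt{x_i}$ on $[0,1]^m$ has $\sigma=1/4$.

All three are Hölder continuous on their domains.

**Definition 2.2.** The mapping $A$ is *pseudomonotone* if, for all $x,y\in E$, $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$.

**Lemma 2.3** (Minty's lemma). *If $A$ is continuous and pseudomonotone, then*

$$S=\{p\in C:\langle Ax,x-p\rangle\ge0\ \ \forall x\in C\}.$$

*In particular, $S$ is closed and convex.*

*Proof.* One inclusion is pseudomonotonicity. For the other, test with $p+t(x-p)$, divide by $t$ and let $t\downarrow0$. □

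**Lemma 2.4** ([20]). *Suppose that $s_n\ge0$ and $s_{n+1}\le(1-\alpha_n)s_n+\alpha_n\beta_n$, where (1.2) holds and $\limsup_n\beta_n\le0$. Then $s_n\to0$.*

## 3 Algorithms and their convergence

We use the following assumptions.

**Assumption A1.** $C$ is a nonempty closed convex subset of a real reflexive Banach space $E$.

**Assumption A2.** $f$ is proper, lower semicontinuous and $\sigma$-strongly convex, and $C\subset\overline{\operatorname{dom}f}$. Moreover, either $C\cap\operatorname{int}\operatorname{dom}f\ne\emptyset$ or $\operatorname{dom}f\subset C$.

**Assumption A3.** $A:E\to E^*$ is pseudomonotone and uniformly continuous on bounded sets. If $q_n\rightharpoonup q$ and $\liminf_n\|Aq_n\|=0$, then $Aq=0$.

**Assumption A4.** $S\cap\operatorname{dom}f\ne\emptyset$.

**Assumption A5.** $\{\alpha_n\}$ satisfies (1.2), $\xi_n>0$ and $\xi_n/\alpha_n\to0$.

For the unchanged algorithms we add one more.

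**Assumption A6.** $E$ is finite-dimensional, $C$ is a polyhedron, $A$ is Lipschitz, and $f$ is finite on $C$ and Hölder continuous on bounded subsets of $C$.

**Remark 3.1.** The hypotheses of [11, Theorem 3.7] imply A1–A5. By A2, $C\cap\operatorname{dom}f$ is dense in $C$. By A3, $A$ is bounded on bounded sets. Under A6, Assumption A3 reduces to pseudomonotonicity and A4 to $S\neq\emptyset$.

We first state the two algorithms of [11] in dual variables, without their stopping test. The multipliers in Step 2 exist by (2.4).

---

**Algorithm 1: Relaxed inertial subgradient extragradient algorithm**

**Step 0.** Take $\gamma>0$, $l\in(0,1)$, $\mu\in(0,\sigma)$ and $x_0^*,x_1^*\in E^*$.

**Step 1.** Choose $\theta_n\in[0,1]$ with $\theta_n\|x_{n-1}^*-x_n^*\|\le\xi_n$, and put $u_n^*=x_n^*+\theta_n(x_{n-1}^*-x_n^*)$. Let $\lambda_n$ be the first $\lambda\in\{\gamma,\gamma l,\gamma l^2,\dots\}$ for which $y=\Pi_C(u_n^*-\lambda Au_n)$ satisfies

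$$\lambda\|Au_n-Ay\|\le\mu\|u_n-y\|. \tag{3.1}$$

Call the accepted point $y_n$, and put $\hat y_n=y_n$.

**Step 2.** Choose $\nu_n\in N_C(y_n)$ with $y_n^*:=u_n^*-\lambda_nAu_n-\nu_n\in\partial f(y_n)$. Put

$$T_n=\{x:\langle\nu_n,x-y_n\rangle\le0\},\qquad z_n=\Pi_{T_n}(u_n^*-\lambda_nA\hat y_n).$$

Choose $\tau_n\ge0$ such that $\tau_n\nu_n\in N_{T_n}(z_n)$ and

$$z_n^*:=u_n^*-\lambda_nA\hat y_n-\tau_n\nu_n\in\partial f(z_n). \tag{3.2}$$

**Step 3.** Put $x_{n+1}^*=\alpha_nx_1^*+(1-\alpha_n)z_n^*$ and return to Step 1.

---

**Algorithm 2: Relaxed inertial Tseng algorithm**

Proceed as in Algorithm 1, but omit the projection onto $T_n$ and put

$$z_n^*=y_n^*-\lambda_n(A\hat y_n-Au_n).$$

This is (3.2) with $\tau_n=1$.

---

The modified algorithms obtain $\hat y_n$ from $y_n$ by a short Frank–Wolfe step [7]. An approximate best response was used as an intermediate point for bilinear games in [6]. The tolerance in the linesearch follows Nesterov [14].

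---

**Algorithms 3 and 4: Shifted versions of Algorithms 1 and 2**

Fix $\kappa>\sigma^3/(2(\sigma^2-\mu^2))$ and $\varepsilon_n\in[0,\xi_n]$, with $\varepsilon_n>0$ unless $A$ is Lipschitz. After computing $u_n$, put

$$W_n=\{\Pi_C(x_1^*-2^jAu_n):0\le j\le j_n\},$$

where the nonnegative integers $j_n$ tend to infinity, however slowly. If $C$ is bounded, one may instead use $W_n=\{w_n\}$ throughout, where $w_n$ minimizes $\langle Au_n,\cdot\rangle$ on $C$.

For a trial stepsize $\lambda$, compute $y=\Pi_C(u_n^*-\lambda Au_n)$ and

$$t_w=\min\Big\{1,\frac{\lambda\langle Au_n,y-w\rangle_+}{\kappa\|y-w\|^2}\Big\},\qquad w\in W_n,$$

with $t_w=0$ if $w=y$. Among the points $y+t_w(w-y)$, let $\hat y$ minimize $\langle Au_n,\cdot\rangle$. Put

$$\delta=\frac\lambda\kappa\langle Au_n,y-\hat y\rangle,\qquad \omega=(\|u_n-y\|^2+\delta)^{1/2},$$

and replace (3.1) by

$$\lambda^2\|Au_n-A\hat y\|^2\le\mu^2(\omega^2+\varepsilon_n). \tag{3.3}$$

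Denote the accepted values by $\lambda_n,y_n,\hat y_n,\delta_n,\omega_n$. The other steps are those of Algorithms 1 and 2, respectively.

---

For Algorithms 1 and 2 we set $\delta_n=\varepsilon_n=0$ and fix any admissible $\kappa$. Then (3.3) is (3.1), and the next three lemmas cover all four algorithms.

By the definition of $t_w$, every trial satisfies

$$\|y-\hat y\|^2\le\delta,\qquad \|y-\hat y\|\le\lambda\|Au_n\|/\kappa. \tag{3.4}$$

For $w\in W_n$, put $G=\lambda\langle Au_n,y-w\rangle_+/\kappa$. Since $t_wG\le\delta$, either $G\le\delta$ or $G^2\le\delta\|y-w\|^2$. Hence every trial of Algorithms 3 and 4 also satisfies

$$\langle Au_n,y-w\rangle\le\frac{\kappa\omega}{\lambda}(\omega+\|y-w\|)\quad\forall w\in W_n. \tag{3.5}$$

**Lemma 3.2.** *Assume A1 and A2. If $A$ is $L$-Lipschitz, the linesearch terminates with $\lambda_n\ge\underline\lambda:=\min\{\gamma,l\mu/(\sqrt2L)\}$. It also terminates if A3 holds and $\varepsilon_n>0$.*

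*Proof.* In the first case, (3.4) gives $\|Au_n-A\hat y\|^2\le2L^2\omega^2$, so every $\lambda\le\mu/(\sqrt2L)$ is accepted. In the second case the trial points are bounded, so the left side of (3.3) tends to zero with $\lambda$. □

From now on, put

$$h=V(\cdot,x_1^*),\qquad c=\frac\sigma2-\frac{\kappa\mu^2}{\sigma(2\kappa-\sigma)}>0,$$

$$d_n=c\Big(\frac2\sigma V(y_n,u_n^*)+\delta_n\Big)+V(x_{n+1},z_n^*).$$

By (2.1), $h\ge0$ and $d_n\ge c\,\omega_n^2$.

**Lemma 3.3.** *Assume A1 and A2. For every $q\in C\cap\operatorname{dom}f$,*

$$V(q,x_{n+1}^*)\le(1-\alpha_n)\big[V(q,u_n^*)-\lambda_n\langle A\hat y_n,\hat y_n-q\rangle-d_n+\sigma\varepsilon_n\big]+\alpha_n[h(q)-h(x_{n+1})]. \tag{3.6}$$

*Proof.* Drop the index $n$, and put $a=Au$, $b=A\hat y$ and $e=\lambda\|a-b\|$. By (2.2),

$$\begin{aligned}V(q,z^*)&=V(q,u^*)-V(z,u^*)+\langle\lambda b+\tau\nu,q-z\rangle,\\ V(z,y^*)&=V(z,u^*)-V(y,u^*)+\langle\lambda a+\nu,z-y\rangle.\end{aligned}$$

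We have $\langle\nu,z-y\rangle+\tau\langle\nu,q-z\rangle\le0$. In the subgradient extragradient version both terms are nonpositive, because $z,q\in T_n$. In the Tseng version their sum is $\langle\nu,q-y\rangle\le0$.

Add the two identities and use $e\|z-y\|-V(z,y^*)\le e^2/(2\sigma)$. This gives

$$V(q,z^*)\le V(q,u^*)-V(y,u^*)-\lambda\langle b,y-q\rangle+\frac{e^2}{2\sigma}.$$

By (3.4) and Young's inequality,

$$-\lambda\langle b,y-\hat y\rangle\le-\kappa\delta+e\sqrt\delta\le-\frac\sigma2\delta+\frac{e^2}{4\kappa-2\sigma}.$$

By (3.3), the two terms containing $e^2$ sum to at most $(\frac\sigma2-c)(\omega^2+\varepsilon)$. Since $\omega^2\le\frac2\sigma V(y,u^*)+\delta$, we obtain

$$V(q,z^*)\le V(q,u^*)-\lambda\langle b,\hat y-q\rangle-c\Big(\frac2\sigma V(y,u^*)+\delta\Big)+\sigma\varepsilon.$$

Now apply (2.3) to Step 3. □

Under A1–A4, put $p=\Pi_S(x_1^*)$ and $D_n=V(p,x_n^*)$. Thus $p$ minimizes $h$ on $S$.

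**Lemma 3.4.** *Assume A1–A5, and suppose that every linesearch terminates.*

(i) *The sequences $\{x_n\},\{u_n\},\{y_n\},\{\hat y_n\},\{z_n\}$ are bounded.*

(ii) *For each fixed $q\in C\cap\operatorname{dom}f$,*

$$V(q,x_{n+1}^*)\le(1-\alpha_n)\big[V(q,x_n^*)-\lambda_n\langle A\hat y_n,\hat y_n-q\rangle-d_n\big]+\alpha_n[h(q)-h(x_{n+1})+o(1)]. \tag{3.7}$$

*In particular,*

$$D_{n+1}\le(1-\alpha_n)(D_n-d_n)+\alpha_n[h(p)-h(x_{n+1})+o(1)]. \tag{3.8}$$

(iii) *Along any sequence of indices $n\to\infty$ with $d_n\to0$, the diameter of $\{x_n,u_n,y_n,\hat y_n,z_n,x_{n+1}\}$ tends to zero.*

*Proof.* Lemma 2.3 gives $\langle A\hat y_n,\hat y_n-p\rangle\ge0$, and convexity gives $V(p,u_n^*)\le\max\{D_n,D_{n-1}\}$. Hence, by (3.6),

$$D_{n+1}\le\max\Big\{D_n,\ D_{n-1},\ h(p)+\sigma\sup_k\xi_k/\alpha_k\Big\}.$$

So $\{D_n\}$ is bounded, and then (3.6) shows that $\{d_n\}$ is bounded. Now (i) follows from (2.1) and (3.4).

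By (2.2), $V(q,u_n^*)\le V(q,x_n^*)+\xi_n\|q-u_n\|$. Together with (3.6) and A5, this proves (ii).

For (iii), note that $\|u_n-x_n\|\le\xi_n/\sigma$. The quantity $d_n$ controls $\|u_n-y_n\|$, $\|y_n-\hat y_n\|$ and $\|x_{n+1}-z_n\|$. Finally,

$$\sigma\|z_n-y_n\|\le\lambda_n\|Au_n-A\hat y_n\|\le\mu(\omega_n^2+\varepsilon_n)^{1/2}.$$

In the Tseng version, the first inequality is the Lipschitz continuity of $\nabla f^*$. In the other version it is that of $\Pi_{T_n}$, since $y_n=\Pi_{T_n}(u_n^*-\lambda_nAu_n)$ by (2.4). □

We now turn to the unchanged algorithms. A single small value of $d_n$ does not force $x_n$ to be near $S$. The next lemma shows that smallness on the intervals $[n,Kn]$ does.

**Lemma 3.5.** *Assume A1–A6 and (1.4), and let $\{x_n\}$ be generated by Algorithm 1 or 2. Suppose that, as $n\to\infty$ in an infinite set $\mathcal I\subset\mathbb N$,*

$$x_n\to\bar x,\qquad \max_{n\le k\le Kn}d_k\to0\quad\text{for every }K\in\mathbb N.$$

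*Then $\bar x\in S$.*

*Proof.* By Lemma 3.4(iii), $y_n\to\bar x$ along $\mathcal I$, so $\bar x\in C$. Suppose that $\bar x\notin S$.

*Step 1: Local coordinates.* The cone generated by $C-\bar x$ has finitely many generators $e_1,\dots,e_J$. Scale them so that $\bar x+2e_j\in C$. By Carathéodory's theorem, each element of this cone is a nonnegative combination of linearly independent generators. Hence there is $K_0>0$ such that

$$y_k=\bar x+\sum_jt_{j,k}e_j,\qquad t_{j,k}\ge0,\qquad\sum_jt_{j,k}\le K_0\|y_k-\bar x\|.$$

The set $I=\{j:\langle A\bar x,e_j\rangle<0\}$ is nonempty. Choose $\rho\in(0,1/K_0]$ and $c_0>0$ such that $\underline\lambda\langle Ay,e_j\rangle\le-2c_0$ for all $j\in I$ and all $y$ in

$$U=\{y\in C:\|y-\bar x\|\le\rho\}.$$

If $y_k\in U$, then $y_k+e_j$ and $y_k-t_{j,k}e_j$ belong to $C$ for every $j$.

*Step 2: The dual coordinates $\pi_{j,k}=\langle x_k^*,e_j\rangle$.* The definition of $y_k$ gives

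$$\langle u_k^*-\lambda_kAu_k,x-y_k\rangle\le f(x)-f(y_k)\quad\forall x\in C.$$

The vectors $u_k^*-\lambda_kAu_k-x_k^*$ are bounded. Insert the two points from Step 1 and use the Hölder continuity of $f$. We obtain $K_1>0$ and $\beta\in(0,1)$ such that, for every $j$,

$$\pi_{j,k}\le K_1,\qquad -t_{j,k}\pi_{j,k}\le K_1t_{j,k}^\beta\qquad\text{if }y_k\in U. \tag{3.9}$$

If $y_k\in U$, then $\langle\nu_k,e_j\rangle\le0$. So for $j\in I$, formula (3.2) and the anchoring step give

$$\pi_{j,k+1}\ge\alpha_k\pi_{j,1}+(1-\alpha_k)(\pi_{j,k}+2c_0-\xi_k\|e_j\|).$$

Since $\pi_{j,k}\le K_1$, it follows for all large $k$ that

$$\pi_{j,k+1}\ge\pi_{j,k}+c_0\qquad\text{if }y_k\in U,\ j\in I. \tag{3.10}$$

By (3.7) and boundedness, $V(\bar x+e_j,x_n^*)=O(n)$. Also,

$$V(\bar x+e_j,x_n^*)-V(\bar x,x_n^*)=f(\bar x+e_j)-f(\bar x)-\pi_{j,n}.$$

Therefore there is $K_2>0$ with

$$\pi_{j,n}\ge-K_2n\quad\text{for all }j\text{ and }n\ge1. \tag{3.11}$$

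*Step 3: Comparison with $\bar x$.* Along $\mathcal I$, identity (2.2) gives $V(y_n,x_n^*)\le V(y_n,u_n^*)+\xi_n\|y_n-x_n\|\to0$. Using the first bound in (3.9), we get

$$0\le V(\bar x,x_n^*)=V(y_n,x_n^*)+f(\bar x)-f(y_n)+\sum_jt_{j,n}\pi_{j,n}\le o(1). \tag{3.12}$$

Put $y_k'=\bar x+\sum_{j\notin I}t_{j,k}e_j$. Then $\langle A\bar x,y_k'-\bar x\rangle\ge0$, so $\langle Ay_k',y_k'-\bar x\rangle\ge0$ by pseudomonotonicity. The function $x\mapsto\langle Ax,x-\bar x\rangle$ is Lipschitz on bounded sets. Comparing its values at $y_k$ and $y_k'$ in (3.7), we find $K_3>0$ such that

$$V(\bar x,x_{k+1}^*)\le V(\bar x,x_k^*)+K_3\Big(\alpha_k+\sum_{j\in I}t_{j,k}\Big). \tag{3.13}$$

*Step 4: The contradiction.* Choose $R>0$ so large that

$$\Psi:=\sum_{i=0}^\infty\Big(\frac{K_1}{R+c_0i}\Big)^{1/(1-\beta)}<\frac{\sigma\rho^2}{8JK_3}.$$

For large $n\in\mathcal I$, let $n'$ be the first $k\ge n$ at which either $y_k\notin U$ or $\pi_{j,k}>-R$ for some $j\in I$. By (3.10) and (3.11), $n'\le n+K_2n/c_0+1$.

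For $n\le k<n'$ and $j\in I$, inequality (3.10) gives $-\pi_{j,k}\ge R+c_0(n'-1-k)$. Hence $\sum_{k=n}^{n'-1}t_{j,k}\le\Psi$ by (3.9). Condition (1.4) gives $\sum_{k=n}^{n'}\alpha_k\to0$. Thus (3.12) and (3.13) yield

$$V(\bar x,x_{n'}^*)\le JK_3\Psi+o(1),$$

and so $\|x_{n'}-\bar x\|\le\rho/2$ for large $n\in\mathcal I$.

Fix an integer $M>(R+K_1)/c_0$. Since $n'+M=O(n)$, the hypothesis on $d_k$ and Lemma 3.4(iii) show that $y_k\in U$ for $n'\le k\le n'+M$, once $n\in\mathcal I$ is large. By the definition of $n'$, some $j\in I$ must then satisfy $\pi_{j,n'}>-R$. Now (3.10) gives $\pi_{j,n'+M}>K_1$, contrary to (3.9). □

**Remark 3.6.** Estimate (3.12) is a form of a known continuity property of Bregman divergences on polyhedra (see [16]). Lemma 3.5 plays the part that the boundary argument of [15] plays for the unanchored monotone problem.

We can now prove the main theorem.

**Theorem 3.7.** *Suppose that Assumptions A1–A6 and condition (1.4) hold. Then the sequence $\{x_n\}$ generated by Algorithm 1 or Algorithm 2 converges to $p=\Pi_S(x_1^*)$, and $V(p,x_n^*)\to0$.*

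*Proof.* Fix $\epsilon>0$. Call $n$ *bad* if $h(x_{n+1})<h(p)-\epsilon$, and *good* otherwise. We claim that there are $K\in\mathbb N$ and $b>0$ such that

$$\sum_{k=n}^{Kn}d_k\ge b\quad\text{for every sufficiently large bad }n. \tag{3.14}$$

If not, there are bad indices $n_i\ge i$ with $\sum_{k=n_i}^{in_i}d_k<1/i$. Pass to a subsequence with $x_{n_i}\to\bar x$. Then $\bar x\in S$ by Lemma 3.5. Also $x_{n_i+1}\to\bar x$, so $h(\bar x)\le h(p)-\epsilon$ by lower semicontinuity. This contradicts the definition of $p$ and proves (3.14).

For large good $n$, inequality (3.8) gives

$$(D_{n+1}-2\epsilon)_+\le(1-\alpha_n)(D_n-2\epsilon)_+. \tag{3.15}$$

By (1.4), $\sum_{k=n}^{Kn}\alpha_k\to0$. So for large bad $n$, summing (3.8) and using (3.14) gives

$$D_{Kn+1}\le D_n-\frac b4,\qquad\max_{n\le k\le Kn}D_k\le D_n+\epsilon. \tag{3.16}$$

Starting at a large index, form a chain by passing from $n$ to $n+1$ if $n$ is good, and to $Kn+1$ if $n$ is bad. Along this chain $(D_n-2\epsilon)_+$ is nonincreasing. If the chain contains infinitely many bad indices, this quantity reaches zero by (3.16). Otherwise it tends to zero by (3.15) and $\sum_n\alpha_n=\infty$.

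The second inequality in (3.16) controls the skipped indices, so $\limsup_nD_n\le3\epsilon$. Hence $D_n\to0$, and $x_n\to p$ by (2.1). □

For the shifted algorithms, no interval of indices is needed.

**Lemma 3.8.** *Assume A1–A5, and consider Algorithm 3 or 4. If $d_n\to0$ and $u_n\rightharpoonup\bar x$ along a subsequence, then $\bar x\in S$.*

*Proof.* All limits are taken along the subsequence. Since $y_n\rightharpoonup\bar x$, we have $\bar x\in C$. Passing to a further subsequence, we may assume that $\inf_n\lambda_n>0$ or $\lambda_n\to0$.

In the first case let $(\lambda_n',y_n',\hat y_n',\omega_n')$ be the accepted trial. Then $\omega_n'/\lambda_n'\to0$.

In the second case let it be the last rejected trial, so that $\lambda_n'=\lambda_n/l\to0$. The Lipschitz continuity of $\Pi_C$ and (3.4) give $\hat y_n'-y_n\to0$, and hence $\hat y_n'-u_n\to0$. The failure of (3.3) and uniform continuity give

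$$\mu\,\omega_n'/\lambda_n'\le\|Au_n-A\hat y_n'\|\to0.$$

In both cases $\omega_n'/\lambda_n'\to0$ and $y_n'-u_n\to0$. By (3.5),

$$\limsup_n\langle Au_n,u_n-w_n\rangle\le0\quad\text{for every bounded selection }w_n\in W_n.$$

For fixed $j$, the points $w_n=\Pi_C(x_1^*-2^jAu_n)$ are bounded and minimize $h+2^j\langle Au_n,\cdot\rangle$ on $C$. Hence $\langle Au_n,w_n-q\rangle\le2^{-j}h(q)$ for $q\in C\cap\operatorname{dom}f$. Letting $j\to\infty$ and using density, we get

$$\limsup_n\langle Au_n,u_n-q\rangle\le0\quad\forall q\in C.$$

For the second choice of $W_n$, this inequality is immediate.

The rest of the argument is standard (see [11, 19]). If $\liminf_n\|Au_n\|=0$, then $A\bar x=0$ by A3, so $\bar x\in S$. Otherwise, choose bounded $v_n\in E$ with $\langle Au_n,v_n\rangle=1$ for large $n$. For $q\in C$, put $q_n=q+\langle Au_n,u_n-q\rangle_+v_n$. Then $q_n\to q$ and $\langle Au_n,q_n-u_n\rangle\ge0$, so $\langle Aq_n,q_n-u_n\rangle\ge0$. In the limit $\langle Aq,q-\bar x\rangle\ge0$, and Lemma 2.3 applies. □

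**Theorem 3.9.** *Suppose that Assumptions A1–A5 hold. Then the sequence $\{x_n\}$ generated by Algorithm 3 or Algorithm 4 converges strongly to $p=\Pi_S(x_1^*)$, and $V(p,x_n^*)\to0$.*

*Proof.* Write (3.8) as $D_{n+1}\le(1-\alpha_n)D_n+\alpha_n\beta_n$, where

$$\beta_n=h(p)-h(x_{n+1})-\frac{1-\alpha_n}{\alpha_n}d_n+o(1).$$

Suppose that $\beta_n\ge\epsilon>0$ along a subsequence. Since $h\ge0$, we have $d_n=O(\alpha_n)$ there. By reflexivity and Lemmas 3.4 and 3.8, a further subsequence satisfies $x_{n+1}\rightharpoonup\bar x\in S$. Along it, weak lower semicontinuity gives $\liminf h(x_{n+1})\ge h(\bar x)\ge h(p)$, which contradicts $\beta_n\ge\epsilon$.

Thus $\limsup_n\beta_n\le0$. Lemma 2.4 and (2.1) finish the proof. □

The shift also gives a rate for $\operatorname{Gap}(y)=\sup_{q\in C}\langle Ay,y-q\rangle$. Pseudomonotonicity is not needed for this.

**Theorem 3.10.** *Assume A1 and A2. Let $C$ have finite diameter $\Delta$, let $A$ be $L$-Lipschitz, and let $p\in C\cap\operatorname{dom}f$ satisfy $\langle Ax,x-p\rangle\ge0$ for all $x\in C$. Run Algorithm 3 or 4 with $W_n=\{w_n\}$, $\theta_n=\varepsilon_n=0$ and $\alpha_n=1/(n+1)$. Then, with $B=V(p,x_1^*)/c$, for every $N\ge1$,*

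$$\frac1N\sum_{n=1}^N\operatorname{Gap}(y_n)\le5\Big(L+\frac\kappa{\underline\lambda}\Big)\Delta\sqrt{\frac BN}+\frac{2\kappa B(1+\log_2N)}{\underline\lambda N}.$$

*Proof.* Put $D_n=V(p,x_n^*)$. By (3.6),

$$(n+1)D_{n+1}\le nD_n+h(p)-cn\omega_n^2.$$

Since $D_1=h(p)$, summation gives $\sum_{n\le N}n\omega_n^2\le(N+1)B$. Thus $\sum_{2^i\le n<2^{i+1}}\omega_n^2\le2B$ for every $i\ge0$. Summing over these blocks, and using the Cauchy–Schwarz inequality on each, we obtain

$$\sum_{n\le N}\omega_n^2\le2B(1+\log_2N),\qquad\sum_{n\le N}\omega_n\le\sqrt{2B}\sum_{2^i\le N}2^{i/2}\le5\sqrt{BN}.$$

The result follows because, by (3.5),

$$\operatorname{Gap}(y_n)\le\langle Au_n,y_n-w_n\rangle+L\Delta\omega_n\le\frac\kappa{\underline\lambda}\omega_n(\omega_n+\Delta)+L\Delta\omega_n.\qquad□$$

**Remark 3.11.** For the entropy on the unit simplex of $(\mathbb R^m,\|\cdot\|_1)$ and $x_1^*=0$, we have $\sigma=1$, $\Delta\le2$ and $V(p,x_1^*)\le\ln m$. For given $L$, the bound therefore depends on the dimension only through $\ln m$. The point $w_n$ can be taken to be a vertex corresponding to a smallest coordinate of $Au_n$.

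## 4 Counterexamples

In this section we show that (1.4) cannot be weakened for any nonincreasing sequence. Let $E=\mathbb R^2$ with the Euclidean norm, let $C=[0,1]^2$, and let $f$ be the Fermi–Dirac entropy. This kernel is not finite everywhere, so the result does not contradict [11].

**Theorem 4.1.** *Let $\{\alpha_n\}$ be nonincreasing and satisfy (1.2), and suppose that $n\alpha_n\not\to0$. Let $\gamma>0$, $l\in(0,1)$ and $\mu\in(0,4)$. There is a Lipschitz pseudomonotone mapping $A:\mathbb R^2\to\mathbb R^2$ with $S\ne\emptyset$ for which Algorithms 1 and 2, with $\theta_n=0$ and $x_1^*=(-1,0)$, have a cluster point outside $S$.*

The mapping is a rotation field with a variable speed. The speed is chosen so that an oscillation of size $\rho$ around $p$ doubles while the parameters $\alpha_k$ add up to $O(\rho)$. Since these costs form a geometric series, a fixed amount of anchoring can amplify arbitrarily small oscillations.

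**The blocks.** Write $\alpha[n,k)=\sum_{i=n}^{k-1}\alpha_i$. The sets $B_i=\{k:2^{-i-1}<\alpha_k\le2^{-i}\}$, $i\ge0$, are finite intervals of integers. For $n\in B_i$,

$$n\alpha_n\le\sum_{j\le i}2^{j-i}\,(2^{-j}|B_j|).$$

Hence $2^{-j}|B_j|\not\to0$. Put $b=10^{-4}$. We can choose $\rho_0\in(0,b]$ such that infinitely many blocks satisfy $\sum_{k\in B_i}\alpha_k\ge100\rho_0$. Call these blocks *heavy*. Put

$$\rho_j=2^{-j}\rho_0,\qquad t_j=\rho_j^2/1000.$$

**The mapping.** We shall choose numbers $\ell_j\in(0,1]$ with $\ell_{j+1}\le b^2\ell_j$, and a number $\chi_0\in(0,1]$. Let $\psi(\zeta)=\frac12\tanh(\zeta/2)$. Define two continuous nondecreasing functions as follows.

- $\varphi(0)=0$, $\varphi(t_j)=\ell_j$ and $\varphi=\ell_0$ on $[t_0,\infty)$, with $\varphi$ affine on each $[t_{j+1},t_j]$.
- $\chi=\chi_0$ on $(-\infty,\psi(-3/4)]$ and $\chi=1$ on $[\psi(-1/2),\infty)$, with $\chi$ affine in between.

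Writing $x=(\frac12+s,r)$, set

$$g(x)=\chi(s)\,\varphi(\max\{s,|r|,|s|^3\}),\qquad Ax=\frac{g(x)}{\gamma\max\{1,|s|,|r|\}}\,(-r,s).$$

The function $g$ vanishes only where $(-r,s)=0$. So $A$ is pointwise a positive multiple of the monotone mapping $x\mapsto(-r,s)$, and is therefore pseudomonotone. Inspecting the signs of its components gives $S=[\frac12,1]\times\{0\}$, and hence $p=(\frac12,0)$.

The Lipschitz constant of $\gamma A$ is at most an absolute constant times $\ell_0/t_0$. Fix $\ell_0$ so small that this bound is at most $\mu$. Then $\lambda_n=\gamma$ for all $n$.

All iterates lie in the interior of $C$, so $\nu_n=0$ and the two algorithms coincide. Write

$$x_k^*=(\zeta_k,\eta_k),\qquad y_k^*=(\zeta_k',\eta_k'),\qquad y_k=(\tfrac12+s_k,r_k),\qquad g_k=g(y_k).$$

Then $s_k=\psi(\zeta_k')$, $r_k=e^{\eta_k'}/(1+e^{\eta_k'})$, and

$$\zeta_{k+1}+1=(1-\alpha_k)(\zeta_k+1+g_kr_k),\qquad\eta_{k+1}=(1-\alpha_k)(\eta_k-g_ks_k). \tag{4.1}$$

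Moreover,

$$\zeta_k\ge-1,\qquad0\le\zeta_k'-\zeta_k\le\min\{g(x_k),e^{\eta_k}\},\qquad|\eta_k'-\eta_k|\le\tfrac12,\qquad r_k\le2e^{\eta_k}.$$

We also use $|\zeta|/5\le|\psi(\zeta)|\le|\zeta|/4$ for $|\zeta|\le1$.

Put $Z_k=\max\{|\zeta_k|,10e^{\eta_k/2}\}$. Then $x_k\to p$ if and only if $Z_k\to0$.

**Lemma 4.2.** *For each $j$ there is an index $N_j$, depending only on $\rho_j$, $\ell_j$ and $\{\alpha_k\}$, such that the following hold for $n\ge N_j$.*

(i) *If $Z_n\ge2\rho_j$, then $Z_{n+1}\ge\rho_j$.*

(ii) *Let $n^+$ be the first index with $\alpha[n,n^+)\ge16\rho_j$. Suppose that $Z_n\ge\rho_j$ and*

$$\ell_{j+2}\,\alpha_n\,(n^+-n)\le b^3\rho_j\ell_j. \tag{4.2}$$

*Then $Z_k\ge2\rho_j$ for some $k\in[n,n^+]$.*

*Proof.* Write $\rho=\rho_j$, $t=t_j$, $\ell=\ell_j$ and $Q=\ell b^2\rho^2/(40\alpha_n)$. Choose $N_j$ so that, for $n\ge N_j$,

$$\alpha_n\le\frac{\ell t}4,\qquad2e^{-Q/4}\le\frac t{16},\qquad\Big(\frac Q\rho+\frac{96}t\Big)e^{-Q/4}\le\rho. \tag{4.3}$$

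In particular, $\alpha_n\le\rho/2$ and $\alpha[n,n^+)\le17\rho$.

(i) If $10e^{\eta_n/2}\ge2\rho$, use $\eta_{n+1}\ge\min\{0,\eta_n-\frac12\}$. Otherwise $r_n\le\rho^2$ and $|\zeta_n|\ge2\rho$. If $\zeta_n\ge2\rho$, then $\zeta_{n+1}\ge(1-\alpha_n)(1+2\rho)-1\ge\rho$. If $\zeta_n\le-2\rho$, then $\zeta_{n+1}\le\zeta_n+r_n\le-\rho$.

(ii) Suppose that $Z_k<2\rho$ throughout $[n,n^+]$. On this interval we have $|\zeta_k|<2\rho$, $\eta_k<-1$, $r_k\le\rho^2$ and $\zeta_k'-\zeta_k\le\rho^2$. By (4.1),

$$g_kr_k-2\alpha_k\le\zeta_{k+1}-\zeta_k\le g_kr_k-\frac{\alpha_k}2,\qquad\eta_{k+1}\ge\eta_k-g_ks_k. \tag{4.4}$$

*Step 1: There is $k_1\ge n$ with $\alpha[n,k_1)\le3\rho$ such that $\zeta_{k_1}\ge\rho$ or $e^{\eta_{k_1}}\ge\rho^2/100$.*

If $k_1=n$ does not work, then $\zeta_n\le-\rho$. Whenever $\zeta_i\le-\rho/2$, we have $s_i\le-2\rho/25$, and hence

$$g_ir_i\le\frac{25}\rho e^{\eta_i}(\eta_{i+1}-\eta_i)\le\frac{25}\rho(e^{\eta_{i+1}}-e^{\eta_i}).$$

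By induction and (4.4), as long as $e^{\eta_k}$ stays below $\rho^2/100$ we have

$$\zeta_k\le-\tfrac34\rho-\tfrac12\alpha[n,k).$$

Since $\zeta_k>-2\rho$, this forces $\alpha[n,k)<5\rho/2$, and the assertion follows.

*Step 2: There is $k_2\ge k_1$ with $\alpha[n,k_2)\le5\rho$ and $\zeta_{k_2}\ge b\rho$.*

We may assume that $e^{\eta_{k_1}}\ge\rho^2/100$. Suppose that $\zeta_k<b\rho$ and $\eta_k\ge\eta_{k_1}-1$. Then $r_k\ge e^{-3/2}\rho^2/200\ge t$, so $g_k\ge\ell$. Also $s_k\le b\rho/2$. By (4.3) and (4.4),

$$\zeta_{k+1}-\zeta_k\ge\frac{g_kt}2\ge2\alpha_k,\qquad\eta_k-\eta_{k+1}\le\frac{b\rho}t(\zeta_{k+1}-\zeta_k).$$

Over consecutive such steps, $\zeta$ increases by less than $4\rho$. So $\eta$ decreases by less than $4b\rho^2/t<1$, and the condition $\eta_k\ge\eta_{k_1}-1$ persists. The parameters $\alpha_k$ of these steps sum to at most $2\rho$. This proves the assertion.

*Step 3: The coordinate $\eta$ becomes very negative and stays so.*

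Let $k_3$ be the first index with $\alpha[k_2,k_3)>b\rho/4$. Then $\alpha[n,k_3)\le6\rho$ and $k_3-k_2\ge b\rho/(4\alpha_n)$. For $k_2\le k<k_3$, (4.4) gives $\zeta_k\ge b\rho/2$. Thus $s_k\ge b\rho/10\ge t$ and $g_k\ge\ell$, and consequently

$$\sum_{k=k_2}^{k_3-1}g_ks_k\ge Q.$$

Put $\Sigma_k=\sum_{i=k_3}^{k-1}g_i(s_i)_+$. Every product of the factors $1-\alpha_i$ over a subinterval of $[n,n^+)$ lies in $[\frac12,1]$. Iterating (4.1) from $k_2$, we get, for $k_3\le k\le n^+$,

$$\eta_k\le-\frac Q2-\frac{\Sigma_k}2+\sum_{i=k_3}^{k-1}g_i(s_i)_-.$$

Here $(s_i)_-\le\rho/2$, and $(\rho/2)^3\le t/16=t_{j+2}$. If $\eta_i\le-Q/4$, then $r_i\le t/16$ by (4.3). In that case the definition of $g$ gives

$$g_i\le\ell_{j+2}\quad\text{whenever }s_i\le t/16. \tag{4.5}$$

By (4.2), $\ell_{j+2}(n^+-n)\le Q/(2\rho)$. Induction on $k$ now yields

$$\eta_k\le-\frac Q4-\frac{\Sigma_k}2,\qquad k_3\le k\le n^+.$$

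*Step 4: The anchor moves $\zeta$ below $-2\rho$.*

By (4.5), $g_k\le\ell_{j+2}+\frac{16}t(\Sigma_{k+1}-\Sigma_k)$ for $k_3\le k<n^+$. The increments of $\Sigma_k$ are at most $\frac12$, so comparison with an integral gives

$$\sum_k(\Sigma_{k+1}-\Sigma_k)e^{-\Sigma_k/2}\le2e^{1/4}<3.$$

Using $r_k\le2e^{\eta_k}$, Step 3 and (4.3), we obtain

$$\sum_{k=k_3}^{n^+-1}g_kr_k\le\Big(\frac Q\rho+\frac{96}t\Big)e^{-Q/4}\le\rho.$$

Since $\alpha[k_3,n^+)\ge10\rho$, inequality (4.4) gives $\zeta_{n^+}<2\rho+\rho-5\rho=-2\rho$. This contradicts $Z_{n^+}<2\rho$. □

*Proof of Theorem 4.1.* We first fix the remaining parameters, taking the indices $N_j$ increasing. The number $\ell_0$ determines $N_0$. Put $\chi_0=1/(4N_0)$ and $\ell_1=b^2\ell_0$.

Suppose that $\ell_{j+1}$, and hence $N_{j+1}$, is known. Choose a heavy block $[m_j,m_j')$ that lies after the previously chosen blocks and has $m_j\ge N_{j+1}$. Then put

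$$\ell_{j+2}=\min\{b^2\ell_{j+1},\ b^3\rho_j\ell_j/m_j'\}.$$

With these choices, (4.2) holds at level $j$ in each of two situations:

(a) $n^+\le m_j'$.

(b) $[n,n^+)$ lies within a single block. Indeed, in this case $\alpha_n(n^+-n)\le34\rho_j$, while $\ell_{j+2}\le b^4\ell_j$.

By induction, $\zeta_k\le-1+(k-1)\chi_0$ and $\zeta_k'\le-1+k\chi_0\le-3/4$ for $k\le N_0$. Hence $Z_{N_0}\ge\rho_0$.

We show by induction on $j$ that each block $[m_j,m_j')$ contains an index $k$ with $Z_k\ge\rho_0$. There is $n\in[N_j,m_j]$ with $Z_n\ge\rho_0\ge\rho_j$. For $j=0$ we take $n=N_0$, and otherwise we take the index found in the preceding block.

As long as $n<m_j$, situation (a) applies. Parts (ii) and (i) of Lemma 4.2 then give $n'>n$ with $Z_{n'}\ge\rho_j$ and $\alpha[n,n')\le18\rho_j$. Repeating this, we reach an index $n\ge m_j$ with

$$Z_n\ge\rho_j,\qquad\alpha[m_j,n)\le18\rho_j.$$

Now apply Lemma 4.2(ii) successively at the levels $j,j-1,\dots,1$. Since

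$$18\rho_j+17\sum_{i=1}^j\rho_i<100\rho_0,$$

all the intervals involved remain inside the heavy block, so situation (b) applies each time. We obtain an index $k$ in the block with $Z_k\ge\rho_0$.

Therefore $x_n\not\to p$. If every cluster point belonged to $S$, we would have $\liminf_nh(x_n)\ge h(p)$. Then (3.8) and Lemma 2.4 would give $x_n\to p$. So some cluster point lies outside $S$. □

**Corollary 4.3.** *Let $\{\alpha_n\}$ be nonincreasing and satisfy (1.2). For each of Algorithms 1 and 2, the following are equivalent.*

(i) *Every run, on every problem satisfying A1–A6, converges to $\Pi_S(x_1^*)$.*

(ii) *Every cluster point of every such run is a solution.*

(iii) *$n\alpha_n\to0$.*

*Proof.* Clearly (i) implies (ii), and Theorem 4.1 shows that (ii) implies (iii). Finally, $\sum_{k=n}^{2n}\alpha_k\le2\sup_{k\ge n}k\alpha_k$. So (iii) implies (1.4), and Theorem 3.7 gives (i). □

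**Example 4.4.** Each choice $\alpha_n=a(n+1)^{-\beta}$ with $a,\beta\in(0,1]$ fails on some problem satisfying A1–A6. The choice $\alpha_n=1/((n+1)\ln(n+2))$ succeeds on all of them.

## 5 Conclusions

For Lipschitz pseudomonotone problems on finite-dimensional polyhedra, the two algorithms of [11] remain convergent with strongly convex Hölder kernels, even when all solutions lie on the boundary, provided that (1.4) holds. Among nonincreasing Halpern sequences, the exact requirement is $n\alpha_n\to0$. A Frank–Wolfe shift of the second evaluation point removes this requirement and gives strong convergence under A1–A5 alone.

We have not settled the following questions:

(1) Is (1.4) also necessary for sequences that are not monotone?

(2) For which nonpolyhedral sets does Theorem 3.7 remain true?

(3) How do the unchanged algorithms behave when the kernel is infinite at every solution, as can happen for the Itakura–Saito divergence?
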